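# Sums of Squares of Absolutely Convex Functions: Optimal Complexity without Any Problem Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Richtárik, Giancola, Lubczyk and Yadav observed that a sum of squares of absolutely convex functions comes with a local curvature matrix for free. We ask what this curvature achieves alone, with no smoothness constant, Lipschitz constant, distance bound or optimal value. We show that, for $0<\varepsilon\le1$, a deterministic method needs $\Theta(d\log(2d/\varepsilon))$ first-order oracle calls to minimize such a function on $\mathbb R^d$ within a factor $1+\varepsilon$. We also determine the complexity for every larger $\varepsilon$. Earlier guarantees grow without bound as the conditioning deteriorates; ours do not depend on it.

We give two methods. CLM1 has no parameters, uses $O(d^2)$ operations per call, and is optimal for each fixed $\varepsilon$. CLM2 is optimal for all $d$ and $\varepsilon$. Our lower bound shows that $\Omega(d\log d)$ calls are necessary even at constant accuracy, on instances that take $O(d)$ calls once their norm is disclosed. Finally, if the curvature matrix is multiplied by any positive factor smaller than one, the complexity becomes infinite, already for $d=1$.

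## 1 Introduction

We consider the problem
$$
\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n\phi_i^2(x),\tag{1}
$$
where each $\phi_i$ is *absolutely convex* [1]. This means that $\phi_i$ is convex and, for all $x,y$ and every subgradient $\nabla\phi_i(y)$,
$$
\phi_i(x)\ \ge\ \bigl|\phi_i(y)+\langle\nabla\phi_i(y),x-y\rangle\bigr|.\tag{2}
$$
Linear regression in an arbitrary norm is an example. We write $f_\star$ for the optimal value, and call $x$ an *$\varepsilon$-solution* if $f(x)\le(1+\varepsilon)f_\star$.

### 1.1 Methods using curvature

**Local curvature descent.** The methods of [1] rely on a positive semidefinite *curvature mapping* $\mathbf C$ satisfying
$$
f(x)\ \ge\ f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|x-y\|^2_{\mathbf C(y)}.\tag{3}
$$
Squaring (2) produces such a mapping for (1). The rate proved in [1] is $L_{\mathbf C}\|x_0-x_\star\|^2/(2k)$ after $k$ steps. It requires, in addition, the reverse of (3) with $\mathbf C(y)+L_{\mathbf C}\mathbf I$ in place of $\mathbf C(y)$. Problem (1) need not satisfy that second inequality.

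**Strictly positive functions.** Condition (2) appeared earlier in Nesterov's book [2, Section 7.4], under the name *strict positivity*. This is the work closest to ours. Nesterov squares (2) and accumulates the resulting rank-one matrices in a quasi-Newton method. His bound is $O(d/\varepsilon)$ times a logarithm that involves a Lipschitz constant, the distance to a solution, and an absolute tolerance or the optimal value. That logarithm is unbounded over the class (1).

### 1.2 Methods using a known geometry

**Relative scale.** The gradient methods of Nesterov [3] and Richtárik [4] compute solutions of prescribed relative accuracy. They need an ellipsoidal approximation of the objective, either supplied or computed from explicit data.

**Cutting planes.** The center-of-gravity method minimizes an $L$-Lipschitz convex function on a known ball of radius $R$ to absolute accuracy $\delta$ in $O(d\log(LR/\delta))$ calls [5]. This is optimal on the cube [5, 6]. Recent complexity results for mismatched norms [7, 8] also take the geometry as given. With a known norm and $LR/\delta=O(1)$, the complexity is $O(d)$, so lower bounds of this kind cannot be superlinear in $d$ at constant accuracy.

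**Rounding.** Betke and Henk [9] approximate the volume of a convex body within a factor $d!$ using $2d$ linear optimizations in successively orthogonal directions; see also Kumar and Yıldırım [10]. Our initialization adapts this idea.

### 1.3 Notation

We set $D:=d+1$, $\hat x:=(x,1)\in\mathbb R^D$, $\phi:=\sqrt f$, $\phi_\star:=\sqrt{f_\star}$ and $M:=\sqrt{1+\varepsilon}$. The last coordinate vector of $\mathbb R^D$ is $e_D$. Matrices are bold, and $\operatorname{row}(\mathbf A)$ is the row space of $\mathbf A$. Constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

## 2 Summary of Contributions

The upper bounds above all involve constants that measure the scale of the problem. We ask whether these are needed.

> Suppose that nothing is known about $f$ except that it has the form (1). Can the number of oracle calls needed for an $\varepsilon$-solution be bounded in terms of $d$ and $\varepsilon$ alone? If so, what is the best bound?

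We use only the following rank-one curvature mapping, which is noted in [1, Appendix B.3].

**Assumption 2.1.** The function $f:\mathbb R^d\to[0,\infty)$ is convex. For all $x$, all $y$ with $f(y)>0$, and every subgradient $\nabla f(y)$, inequality (3) holds with
$$
\mathbf C(y)=\frac{\nabla f(y)\nabla f(y)^\top}{2f(y)}.\tag{4}
$$

By Lemma 5.1, this assumption describes exactly the functions of the form (1).

An oracle call at $x$ returns $f(x)$ and a subgradient. Let $\mathcal Q(d,\varepsilon)$ be the least number of calls after which some deterministic method outputs an $\varepsilon$-solution, for every $f$ satisfying Assumption 2.1 and every choice of subgradients.

### 2.1 Two new algorithms

We propose CLM1 and CLM2, where CLM stands for *cumulative lower models*. The first adds up the lower models (3). The second intersects their sublevel sets. Their guarantees contain no problem constants.

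### 2.2 Tight complexity

For all $d\ge1$ and $\varepsilon>0$ we prove
$$
\boxed{\ \mathcal Q(d,\varepsilon)=\Theta\!\left(d+d\,\frac{\ln(d+d/\varepsilon)}{\ln(2+\varepsilon)}\right).}\tag{5}
$$
The main new ingredient is an $\Omega(d\log d)$ lower bound at constant accuracy.

### 2.3 A sharp threshold

The coefficient $1/2$ in (4) is critical. A larger coefficient admits only constant functions, and a smaller one makes the complexity infinite.

## 3 Two Ways to Accumulate Lower Models

For $f(y)>0$, define the affine function $\ell_y$ and the *tangent vector* $a(y)\in\mathbb R^D$ by
$$
\ell_y(x)=\langle a(y),\hat x\rangle:=\phi(y)+\frac{\langle\nabla f(y),x-y\rangle}{2\phi(y)}.
$$
With the mapping (4), the right-hand side of (3) equals $\ell_y(x)^2$. Thus Assumption 2.1 says that
$$
|\ell_y(x)|\le\phi(x)\quad\text{for all }x,\qquad\text{while}\quad\ell_y(y)=\phi(y).\tag{6}
$$

### 3.1 The common template

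Both methods maintain a matrix $\mathbf A\in\mathbb R^{r\times D}$ whose rows are linearly independent tangent vectors. They also maintain a model of the objective in the coordinates $z=\mathbf Au$. They stop if they see the value zero, and they always return the best point queried.

**Start.** Begin with no rows. While $e_D\notin\operatorname{row}(\mathbf A)$, choose any $x$ with $\mathbf A\hat x=0$, query it, and append the row $a(x)$. On exit, define $\tau\in\mathbb R^r$ by $\mathbf A^\top\tau=e_D$, and initialize the model.

**Iteration.** The model proposes $z\in\mathbb R^r$ with $\langle\tau,z\rangle>0$. Take any $u$ with $\mathbf Au=z$, and query the point $x$ given by $\hat x=u/\langle\tau,z\rangle$. There are two cases.

* *Regular step.* If $a(x)=\mathbf A^\top\alpha$ for some $\alpha\in\mathbb R^r$, update the model using $\alpha$.
* *Extension.* Otherwise, choose $w\in\ker\mathbf A$ with $\langle a(x),w\rangle=2\phi(x)$. Since $e_D\in\operatorname{row}(\mathbf A)$, we have $w=(v,0)$. Query $x+v$, append the row $a(x+v)$, replace $\tau$ by $(\tau,0)$, and extend the model.

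The second query in an extension is there because $a(x)$ may have an arbitrarily small component in the new direction. Absolute convexity forces $a(x+v)$ to reveal the true scale of that direction.

### 3.2 Cumulative Lower Models 1

The model is a positive definite matrix $\mathbf G$, initially $\mathbf I_r$. It proposes
$$
\boxed{\ z=\frac{\mathbf G^{-1}\tau}{\langle\tau,\mathbf G^{-1}\tau\rangle}\ }\tag{CLM1}
$$
A regular step replaces $\mathbf G$ by $\mathbf G+\alpha\alpha^\top$. An extension replaces it by $\operatorname{Diag}(\mathbf G,1)$.

The proposed point minimizes a sum of earlier lower models $\ell_y^2$. This is in the spirit of [2, Section 7.4], but no initial metric or weights have to be chosen. Maintaining $\mathbf G^{-1}$ and a QR factorization of $\mathbf A^\top$ takes $O(d^2)$ operations per call in exact arithmetic.

### 3.3 Cumulative Lower Models 2

Let $\theta:=(1+M)/2$. The model is a polytope, initially $P=\{\zeta\in[-1,1]^r:\langle\tau,\zeta\rangle\ge0\}$. It proposes
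$$
\boxed{\ z=\text{the centroid of }P\ }\tag{CLM2}
$$
A regular step replaces $P$ by
$$
P_+=\{\zeta\in P:\ |\langle\alpha,\zeta\rangle|\le1,\ \ \phi(x)\langle\tau,\zeta\rangle\ge\theta\}.\tag{7}
$$
An extension replaces it by $P\times[-1,1]$. The method stops if $P$ has zero volume.

## 4 Convergence Rates and Lower Bounds

Let $x_1,x_2,\dots$ be all the queried points, in order.

**Theorem 4.1 (Convergence of CLM1).** Under Assumption 2.1, for all $k\ge1$,
$$
\left(1-\frac{D\ln(30k)}{k}\right)\min_{t\le k}f(x_t)\ \le\ f_\star .
$$

**Theorem 4.2 (Convergence of CLM2).** Let Assumption 2.1 hold, and put $q:=\min\{1-1/e,\ 2/\sqrt\theta\}$. CLM2 has queried an $\varepsilon$-solution as soon as it stops or its number of calls exceeds
$$
2D+\frac{D}{\ln(1/q)}\,\ln\frac{8DM}{M-1}.
$$

**Theorem 4.3 (Lower bounds).** There are absolute constants $c_0,\varepsilon_0>0$ such that, for all $d\ge1$ and $\varepsilon>0$:

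1. $\mathcal Q(d,\varepsilon)\ge d$, even if it is known that $f_\star=0$.
2. $\displaystyle\mathcal Q(d,\varepsilon)\ge\Bigl\lfloor\frac d{10}\Bigr\rfloor\Bigl\lfloor\frac{\ln d}{8\ln(8M)}\Bigr\rfloor$.
3. $\mathcal Q(d,\varepsilon)\ge c_0\,d\ln(1/\varepsilon)$ if $\varepsilon\le\varepsilon_0$.

The proofs are in Appendices B, C and D. Part 1 of Theorem 4.3 is elementary, and part 3 is a reduction to the classical bound. Part 2 needs a new construction.

Each hard instance can be written with $\phi_1=\dots=\phi_n$. The lower bounds therefore persist if the oracle reveals all component values and subgradients, and with them the full curvature matrix $\frac2n\sum_i\nabla\phi_i\nabla\phi_i^\top$ of [1].

**Corollary 4.4.** Formula (5) holds for all $d\ge1$ and $\varepsilon>0$.

*Proof.* We have $\ln(1/q)=\Omega(\ln(2+\varepsilon))$ and $M/(M-1)=M(M+1)/\varepsilon\le2(1+1/\varepsilon)$. Hence Theorem 4.2 gives the upper bound.

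For the lower bound, write $\ln(d+d/\varepsilon)=\ln d+\ln(1+1/\varepsilon)$. Parts 1 and 2 of Theorem 4.3 give $\Omega(d+d\ln d/\ln(2+\varepsilon))$. Parts 1 and 3 give $\Omega(d\ln(1+1/\varepsilon))$. ∎

**Interpolation.** If $f_\star=0$, one of the first $d+1$ points chosen by Start is an exact minimizer (Lemma A.1). The last of these need not be queried. Exactly $d$ calls are therefore necessary and sufficient in this case.

**The price of an unknown norm.** Take $\varepsilon=1$. The instances proving part 2 have $\phi_\star=1$. For each of them there is a seminorm in which $\phi$ is $1$-Lipschitz and has a minimizer within distance $4$ of the origin (Appendix D.2). Given that seminorm, the center-of-gravity method needs only $O(d)$ calls. The factor $\log d$ is thus the cost of not knowing the geometry.

## 5 Absolutely Convex Functions

Our analysis rests on the following description of the class. That (c) implies (a) and that (a) implies (b) are essentially known [1, 2].

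**Lemma 5.1.** The following statements are equivalent:

* (a) $f$ has the form (1).
* (b) $f$ satisfies Assumption 2.1.
* (c) $f(x)=N(\hat x)^2$ for a seminorm $N$ on $\mathbb R^D$.

In this case $f$ attains its minimum, and $N$ can be chosen so that $|\langle a,u\rangle|\le N(u)$ for every tangent vector $a$ and every $u\in\mathbb R^D$.

Other coefficients in (4) occur naturally. For example, $\|x\|_p^p$ with $p\ge2$ has the curvature mapping $\nabla f\nabla f^\top/(pf)$ [1]. For $\kappa>0$, let $\mathcal F_\kappa$ be the class defined by Assumption 2.1 with $\mathbf C=\kappa\nabla f\nabla f^\top/f$.

**Theorem 5.2.** If $\kappa>1/2$, then $\mathcal F_\kappa$ contains only constant functions. If $\kappa<1/2$, then for every $\varepsilon>0$, no deterministic method finds an $\varepsilon$-solution on $\mathcal F_\kappa$ in a bounded number of calls. This holds even for smooth, strongly convex functions of one variable.

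Both results are proved in Appendix E.

## 6 Conclusion

The curvature supplied by absolute convexity is enough to remove every problem constant from the complexity of (1). We determined the resulting complexity up to an absolute factor, for all dimensions and accuracies.

Our results assume an exact oracle and exact arithmetic. CLM2 computes centroids, so it is an oracle-complexity result rather than a practical method. The $\Omega(d\log d)$ bound is proved only for deterministic methods, and we do not know whether randomization helps at constant accuracy.

# Appendix

## A The Common Template

In Appendices A–C, $N$ is the seminorm of Lemma 5.1. The methods do not know it.

**Lemma A.1.** As long as no zero value has been seen, the template is well defined and has the following properties.

1. There are vectors $u_1,\dots,u_r$ with $N(u_j)\le1$ such that, for $\mathbf U=[u_1,\dots,u_r]$, the matrix $\mathbf{AU}$ is lower triangular with diagonal entries at least $1/2$. In particular, $\det(\mathbf{AU})\ge2^{-r}$.
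2. Start makes at most $D$ calls, and all but at most $2D$ calls are regular steps.
3. If Start exits, then $\phi_\star>0$.

*Proof.* If $e_D\notin\operatorname{row}(\mathbf A)=(\ker\mathbf A)^\perp$, then $\ker\mathbf A$ contains a vector with last coordinate $1$. So Start can choose its point.

For part 1, whenever a row $a$ is appended, we need a vector $u$ in the kernel of the old matrix with $N(u)\le1$ and $\langle a,u\rangle\ge1/2$. During Start, take $u=\hat x/\phi(x)$.

In an extension, put $x'=x+v$. By (6), $\phi(x')\ge\ell_x(x')=3\phi(x)$. Since $w=\hat x'-\hat x$,
$$
N(w)\le\phi(x')+\phi(x),\qquad
\langle a(x'),w\rangle=\phi(x')-\ell_{x'}(x)\ge\phi(x')-\phi(x).
$$
Hence $u=w/(\phi(x')+\phi(x))$ works.

It follows that $\mathbf A$ has full row rank. Therefore $r\le D$ and $\mathbf Au=z$ is always solvable. Each row costs one call during Start and two calls afterwards, which proves part 2.

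Finally, after Start we have $1=\langle\tau,\mathbf A\hat x\rangle\le\|\tau\|_1\phi(x)$ for every $x$. This proves part 3. ∎

## B Cumulative Lower Models 1

*Proof of Theorem 4.1.* We use a determinant potential, as in [2, Section 7.4]. The claim is trivial if a zero value is seen or if $k\le2D$, so assume otherwise.

By construction, at every stage
$$
\mathbf A^\top\mathbf G\mathbf A=\sum_{y\in Y}a(y)a(y)^\top\tag{8}
$$
for a list $Y$ of at most $k$ queried points. Define
$$
E:=\frac1{\langle\tau,\mathbf G^{-1}\tau\rangle}
=\min_{\langle\tau,\zeta\rangle=1}\|\zeta\|_{\mathbf G}^2
=\min_x\sum_{y\in Y}\ell_y(x)^2 .
$$
By (6), $0\le E\le kf_\star$.

By (8), every diagonal entry of $(\mathbf{AU})^\top\mathbf G(\mathbf{AU})$ is at most $k$. Hadamard's inequality and Lemma A.1 give
$$
\det\mathbf G\le(4k)^D.\tag{9}
$$
Initially $\det\mathbf G=1$. An extension changes neither $E$ nor $\det\mathbf G$.

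Consider a regular step at $x$, and write $\mathbf G_+=\mathbf G+\alpha\alpha^\top$. We have $\mathbf Gz=E\tau$ and $\langle\alpha,z\rangle=\phi(x)$. For any $h\perp\tau$, the Cauchy–Schwarz inequality yields
$$
\|z+h\|^2_{\mathbf G_+}
=E+\|h\|^2_{\mathbf G}+\bigl(\phi(x)+\langle\alpha,h\rangle\bigr)^2
\ge E+\frac{f(x)}{1+\langle\alpha,\mathbf G^{-1}\alpha\rangle}.
$$
The denominator equals $\det\mathbf G_+/\det\mathbf G$. So the step increases $E$ by at least $f(x)\det\mathbf G/\det\mathbf G_+$.

There are at least $k-2D$ regular steps. Using $1/s\ge1-\ln s$ and (9),
$$
\sum_{\text{regular steps}}\frac{\det\mathbf G}{\det\mathbf G_+}
\ \ge\ k-2D-D\ln(4k)\ \ge\ k-D\ln(30k).
$$
Therefore $kf_\star\ge(k-D\ln(30k))\min_{t\le k}f(x_t)$. ∎

## C Cumulative Lower Models 2

### C.1 One regular step

We use two classical facts about a point $\xi$ distributed uniformly in a convex body. First, a halfspace whose boundary passes through the centroid has probability between $1/e$ and $1-1/e$ [11]. Second, for $\alpha\ne0$, the function $s\mapsto\Pr(\langle\alpha,\xi\rangle\ge s)$ is log-concave, by the Brunn–Minkowski inequality.

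**Lemma C.1.** In a regular step, $\operatorname{vol}P_+\le q\operatorname{vol}P$.

*Proof.* Let $\xi$ be uniform in $P$. Put $X=\langle\alpha,\xi\rangle$ and $Y=\phi(x)\langle\tau,\xi\rangle\ge0$. These variables have the same mean,
$$
\mu=\langle\alpha,z\rangle=\langle a(x),u\rangle=\phi(x)\langle\tau,z\rangle>0.
$$
By (7), we must bound $\Pr(|X|\le1,\ Y\ge\theta)$. Recall that $\theta>1$.

Suppose that $\mu\le\sqrt\theta$. Then $\Pr(Y\ge\theta)\le\Pr(Y\ge\mu)\le1-1/e$. Markov's inequality also gives $\Pr(Y\ge\theta)\le1/\sqrt\theta$.

Suppose instead that $\mu>\sqrt\theta$. Then $\Pr(|X|\le1)\le\Pr(X\le\mu)\le1-1/e$. Moreover, $H(s):=-\ln\Pr(X\ge s)$ is convex and nonnegative, and $H(\mu)\le1$. Hence
$$
\Pr(|X|\le1)=e^{-H(-1)}-e^{-H(1)}\le H(1)-H(-1)
\le\frac{2\,(H(\mu)-H(-1))}{\mu+1}\le\frac2{\sqrt\theta}.\qquad∎
$$

### C.2 Convergence proof

*Proof of Theorem 4.2.* Suppose that every point $x$ queried so far has $\phi(x)>M\phi_\star$. We show that the method has not stopped, and we bound its number of calls. By Lemma A.1, we may assume that Start has exited, so that $\phi_\star>0$.

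Let $x_\star$ be a minimizer, and put
$$
B=\{u:N(u)\le1\},\qquad\eta=\frac{M-1}{4M},\qquad S=(1-\eta)\frac{\hat x_\star}{\phi_\star}+\eta B\ \subseteq\ B.
$$
Homogeneity gives $N(u)\ge|\langle e_D,u\rangle|\phi_\star$ for all $u$. Hence, for $u\in S$ and every queried $x$,
$$
\langle\tau,\mathbf Au\rangle=\langle e_D,u\rangle\ge\frac{1-2\eta}{\phi_\star}=\frac{\theta}{M\phi_\star}>\frac\theta{\phi(x)}.
$$
Also $|\langle a,u\rangle|\le1$ for $u\in S$ and every tangent vector $a$. Thus $\mathbf AS\subseteq P$ holds initially, and it is preserved by regular steps and by extensions.

The set $\mathbf AB$ contains the convex hull of the vectors $\pm\mathbf Au_j$. This hull has volume $2^r\det(\mathbf{AU})/r!\ge1/r!$. Therefore $\operatorname{vol}P\ge\eta^r/r!>0$, and the method has not stopped.

After $R$ regular steps, Lemma C.1 gives $\operatorname{vol}P\le2^rq^R$. Consequently
$$
q^R\ \ge\ \frac{(\eta/2)^r}{r!}\ \ge\ \Bigl(\frac{\eta}{2D}\Bigr)^D .
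$$
The number of calls is at most $R+2D$, which proves the theorem. ∎

## D Lower Bounds

### D.1 The resisting oracle

Fix a deterministic method that makes at most $T-1$ calls. We may assume that it makes exactly $T-1$. Denote its queries by $y_1,\dots,y_{T-1}$ and its output by $y_T$.

The adversary maintains a list of affine functions. On seeing $y_t$, it adds finitely many functions and sets $\psi_t:=\max|\ell|$, with the maximum taken over the current list. It answers with the value and gradient of $\ell^2$, where $\ell$ is the first listed function that attains this maximum at $y_t$.

Suppose that
$$
|\ell(y_i)|<\psi_i(y_i)\quad\text{whenever $\ell$ is added in a round }t>i.\tag{10}
$$
Then every answer is valid for $f=\psi_T^2$, and this function satisfies Assumption 2.1 by Lemma 5.1(c). If also $\psi_T(y_T)>M\min\psi_T$, the method fails on $f$. An adversary achieving both conditions against every method proves $\mathcal Q(d,\varepsilon)\ge T$.

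*Proof of Theorem 4.3, part 1.* Take $T=d$. In round $t$, add the function $x\mapsto\omega_t\bigl(1+(x-y_t)_t\bigr)$, where $(\cdot)_t$ denotes the $t$-th coordinate. Choose $\omega_t>0$ so small that (10) holds. This is possible because $\psi_i(y_i)\ge\omega_i>0$. The $d$ functions have a common zero, whereas $\psi_d(y_d)>0$. ∎

### D.2 The $d\log d$ bound

The classical adversary [5] makes each new gradient orthogonal to all earlier queries, so it cannot last more than $d$ rounds. Ours runs for about $\log d$ phases and reuses the space in each phase, with geometrically growing slopes. This creates two difficulties.

First, steep new functions could contradict old answers. We prevent this with *walls*, which make the objective large at every query far from a small subspace. New gradients are then taken orthogonal to that subspace. Walls were used in a different form by Bubeck et al. [12].

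Second, by (6), all the old functions must be small *in absolute value* at the final minimizer. We arrange this by freezing functions that have drifted too far, as in the discrepancy walk of Lovett and Meka [13].

**Parameters.** Put
$$
\lambda=8M,\qquad m=\Bigl\lfloor\frac d{10}\Bigr\rfloor,\qquad K=\Bigl\lfloor\frac{\ln d}{8\ln\lambda}\Bigr\rfloor,\qquad T=mK,\qquad\gamma=d^{-1/3}.
$$
There is nothing to prove if $K=0$, so assume $K\ge1$. Then $d\ge8^8$ and $2M\le\lambda\le\lambda^K\le d^{1/8}$. Also $K^2\le(\ln d)^2/256<d^{1/12}$ and $T\le d^2$. These estimates give
$$
2M\lambda^K\gamma K^2<1,\qquad 2Te^{-d\gamma^2/4}<\tfrac12.\tag{11}
$$
Round $t$ belongs to *phase* $k(t):=\lceil t/m\rceil$. Let $b_t:=2-(t-1)/T\in(1,2]$. Lengths and distances in the construction are Euclidean.

**Construction.** Set $p_0=0$. In round $t$, define
$$
Z_t:=\operatorname{span}\{p_j:\ j<t,\ K\text{ divides }j\}.
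$$
These subspaces increase with $t$ and have dimension at most $m-1$.

On seeing $y_t$, put $\rho_t=\operatorname{dist}(y_t,Z_t)$. Let $u_t\perp Z_t$ be the unit vector with $y_t-\rho_tu_t\in Z_t$; if $\rho_t=0$, take $u_t=0$. Choose a unit vector $v_t$ by Lemma D.1 below, and set
$$
p_t=p_{t-1}+\lambda^{-k(t)}v_t.
$$
Add to the list the steep function $h_t$ and the wall $w_t$, given by
$$
h_t(x)=Mb_t\bigl(1-\lambda^{k(t)}\langle v_t,x\rangle\bigr),\qquad w_t(x)=\frac{b_t}{K}\langle u_t,x\rangle .
$$
In round $1$, also add the constant function $1$.

**Lemma D.1.** The unit vectors $v_t$ can be chosen, each without knowledge of later queries, so that the following hold.

1. The vector $v_t$ is orthogonal to $Z_t$, to $p_{t-1}$, and to every $y_i$ with $t-m<i\le t$.
2. For $i$ in the same phase as $t$, we have $v_t\perp u_i$ if $i\le t$, and $v_t\perp v_i$ if $i<t$.
3. $|\langle v_t,u_i\rangle|\le\gamma$ for all $i\le t$.
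4. Let $s_k$ be the sum of the $v_t$ over phase $k$. If $k(i)<k$, then $|\langle u_i,s_k\rangle|$ and $|\langle v_i,s_k\rangle|$ are both at most $\frac32\cdot2^{k-k(i)}$.

*Proof.* Fix a phase $k$. Let $\mathcal V$ be the list of the vectors $2^{k(i)-k}u_i$ and $2^{k(i)-k}v_i$, over all $i$ with $k(i)<k$. Each has length at most $1/2$, and
$$
\sum_{\nu\in\mathcal V}\|\nu\|^2\le2m\sum_{j\ge1}4^{-j}=\frac{2m}3.
$$
Put $\Phi(s)=\sum_{\nu\in\mathcal V}\langle\nu,s\rangle^2$. We maintain the following invariant for the sum $s$ of the first $j$ vectors chosen in the phase:
$$
\Phi(s)\le j,\qquad|\langle\nu,s\rangle|\le\tfrac32\quad\text{for all }\nu\in\mathcal V.\tag{12}
$$
It holds for $j=0$, and for $j=m$ it gives property 4.

Suppose that (12) holds for some $j\le m-1$. Call $\nu$ *frozen* if $|\langle\nu,s\rangle|\ge1$. There are at most $m-1$ frozen vectors. Let $W$ be the subspace of vectors that

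* satisfy the at most $4m-1$ linear conditions in properties 1 and 2,
* are orthogonal to every frozen vector, and
* are orthogonal to $\sum_{\nu\in\mathcal V}\langle\nu,s\rangle\nu$.

Then $\dim W\ge d-5m\ge d/2$.

Let $v$ be uniform on the unit sphere of $W$. Then $\mathbb E\,\Phi(v)\le\frac{2m}3\cdot\frac2d\le\frac2{15}$, so $\Pr(\Phi(v)>1)\le2/15$.

The spherical cap estimate [14, Lemma 2.2] gives $\Pr(|\langle u,v\rangle|>\gamma)\le2e^{-\gamma^2\dim W/2}$ whenever $\|u\|\le1$. By (11), property 3 therefore fails with probability less than $1/2$.

Hence some unit vector $v\in W$ satisfies both $\Phi(v)\le1$ and property 3. Choose it as $v_t$. The last condition defining $W$ gives $\Phi(s+v)=\Phi(s)+\Phi(v)\le j+1$. Inner products with frozen vectors do not change. The others are less than $1$ in absolute value and change by at most $1/2$. Thus (12) is preserved. ∎

**Lemma D.2 (Consistency).** We have $\psi_i(y_i)>M$ for all $i$, and (10) holds.

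*Proof.* Put $V_i=\max\{M,\rho_i/K\}$. Since $h_i(y_i)=Mb_i$ and $w_i(y_i)=b_i\rho_i/K$,
$$
\psi_i(y_i)\ge b_iV_i>M.
$$
Let $t>i$. The vectors $u_t$ and $v_t$ are orthogonal to $Z_t\supseteq Z_i$, and $y_i-\rho_iu_i\in Z_i$. For the wall, this gives
$$
|w_t(y_i)|\le b_t\rho_i/K<b_iV_i.
$$

If $t-i<m$, then $v_t\perp y_i$, so $|h_t(y_i)|=Mb_t<b_iV_i$.

If $t-i\ge m$, then $b_t\le b_i-1/K$. By property 3, $|\langle v_t,y_i\rangle|\le\gamma\rho_i\le\gamma KV_i$. Using (11),
$$
|h_t(y_i)|\le\Bigl(b_i-\frac1K+2M\lambda^K\gamma K\Bigr)V_i<b_iV_i.\qquad∎
$$

**Lemma D.3 (Small optimal value).** We have $\psi_T(p_T)=1$.

*Proof.* Fix $t$, and let $\Delta=\sum_{k>k(t)}\lambda^{-k}s_k$ be the total displacement in later phases. For $\nu\in\{u_t,v_t\}$, property 4 and $\lambda-2\ge6M$ give
$$
|\langle\nu,\Delta\rangle|\le\frac32\lambda^{-k(t)}\sum_{j\ge1}\Bigl(\frac2\lambda\Bigr)^j=\frac{3\lambda^{-k(t)}}{\lambda-2}\le\frac{\lambda^{-k(t)}}{2M}.\tag{13}
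$$

Since $v_t\perp p_{t-1}$, we have $h_t(p_t)=0$. The later steps in the same phase are orthogonal to $v_t$. Hence, by (13),
$$
|h_t(p_T)|=Mb_t\lambda^{k(t)}|\langle v_t,\Delta\rangle|\le1.
$$

For the wall, let $j$ be the largest multiple of $K$ with $j<t$. Then $p_j\in Z_t$ and $\|p_{t-1}-p_j\|\le(K-1)/\lambda$. So $|\langle u_t,p_{t-1}\rangle|\le(K-1)/\lambda$. Step $t$ and the later steps in its phase are orthogonal to $u_t$. By (13),
$$
|w_t(p_T)|\le\frac2K\Bigl(\frac{K-1}\lambda+\frac1\lambda\Bigr)\le1.
$$
The only other listed function is the constant $1$. ∎

*Proof of Theorem 4.3, part 2.* By Lemmas D.2 and D.3, condition (10) holds and $\psi_T(y_T)>M=M\min\psi_T$. Appendix D.1 gives $\mathcal Q(d,\varepsilon)\ge T=mK$. ∎

**Remark.** Write $\psi_T(x)=N(\hat x)$. Then $\psi_T$ is $1$-Lipschitz in the seminorm $v\mapsto N(v,0)$. Its minimizer $p_T$ satisfies $N(p_T,0)\le\psi_T(p_T)+\psi_T(0)=1+2M$. For $\varepsilon=1$ this is less than $4$, as claimed in Section 4.

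### D.3 High accuracy

We use the following result [5], [6, Theorem IV.2]. For $\delta$ below an absolute constant, minimizing a convex function on $[-1,1]^d$ that is $1$-Lipschitz in $\|\cdot\|_\infty$, to absolute accuracy $\delta$, requires $\Omega(d\ln(1/\delta))$ first-order calls at points of the cube.

*Proof of Theorem 4.3, part 3.* Let $F_0$ be such a function, and let $\varepsilon<1$. On the cube, define $F(z)=F_0((1-\varepsilon)z)-F_0(0)$. The subgradients $g_z$ of $F$ obtained from the oracle come from interior points of the cube, so $\|g_z\|_1\le1$. Since $F(0)=0$, we have
$$
\beta_z:=2+F(z)-\langle g_z,z\rangle\in[0,2].
$$
For $x\in\mathbb R^d$, let $s(x)=\max\{1,\|x\|_\infty\}$ and
$$
\Psi(x):=s(x)\Bigl(2+F\bigl(x/s(x)\bigr)\Bigr)=\max_{z\in[-1,1]^d}\bigl\{\beta_zs(x)+\langle g_z,x\rangle\bigr\}.
$$
The maximum is attained at $z=x/s(x)$. Thus $\Psi$ is convex and $3$-Lipschitz. Once $F_0(0)$ is known, one call to $F_0$ gives the value and a subgradient of $\Psi$ at $x$.

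Following a device from [2, Section 7.4], set $\phi(x)=\max\{2+\Psi(x),\,3\|x\|_\infty\}$. This function is convex and $3$-Lipschitz, so
$$
\phi(y)+\langle\nabla\phi(y),x-y\rangle\ge3\|y\|_\infty-3\|x-y\|_\infty\ge-3\|x\|_\infty\ge-\phi(x).
$$
Hence $\phi$ is absolutely convex.

On the cube, $\phi=4+F$. Everywhere, $\phi(x)\ge4+F(x/s(x))$. It follows that $\phi_\star=4+\min F\le4$.

An $\varepsilon$-solution $x$ for $\phi^2$ therefore satisfies $F(x/s(x))\le\min F+2\varepsilon$. Shrinking the cube changes the minimum of $F_0$ by at most $\varepsilon$, so $(1-\varepsilon)x/s(x)$ minimizes $F_0$ to accuracy $3\varepsilon$. We have used $\mathcal Q(d,\varepsilon)+1$ calls, and the claim follows for sufficiently small $\varepsilon_0$. ∎

## E Properties of the Class

### E.1 Proof of Lemma 5.1

(a) ⇒ (b). By the sum and chain rules, each subgradient of $f$ has the form $\frac2n\sum_i\phi_i(y)\nabla\phi_i(y)$. Thus
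$$
\ell_y(x)=\frac1{n\phi(y)}\sum_i\phi_i(y)\bigl(\phi_i(y)+\langle\nabla\phi_i(y),x-y\rangle\bigr).
$$
Inequality (2) and the Cauchy–Schwarz inequality give (6).

(b) ⇒ (c). Let $N(u)=\sup_a|\langle a,u\rangle|$, where $a$ ranges over all tangent vectors; if $f\equiv0$, let $N=0$. By (6), $N(\hat x)=\phi(x)$. The vectors $\hat x$ span $\mathbb R^D$, so $N$ is finite everywhere and is a seminorm. It has the stated domination property by definition.

(c) ⇒ (a). Take $n=1$. Every subgradient of $x\mapsto N(\hat x)$ at $y$ consists of the first $d$ coordinates of some $a\in\partial N(\hat y)$. Such a vector satisfies $\langle a,\hat y\rangle=N(\hat y)$ and $|\langle a,\hat x\rangle|\le N(\hat x)$. This is (2).

Finally, $\phi_\star$ is the distance from the origin to an affine subspace of the finite-dimensional normed space $\mathbb R^D/\ker N$. It is therefore attained. ∎

### E.2 Proof of Theorem 5.2

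Let $\kappa>1/2$. Minimizing the right-hand side of (3) gives $f(x)\ge(1-\frac1{2\kappa})f(y)$ for all $x,y$. Thus $f$ is bounded and convex on $\mathbb R^d$, and hence constant.

Let $\kappa<1/2$, and put $L=1/(2\kappa)>1$. Let $\mathcal G$ be the set of smooth functions on $\mathbb R$ with $1<f''<L$ and $\min f=0$. Each $f\in\mathcal G$ satisfies $(f')^2\le2Lf$, that is, $\kappa(f')^2/f\le1$. Since $f$ is $1$-strongly convex, it belongs to $\mathcal F_\kappa$.

The adversary maintains a function $f\in\mathcal G$ that is positive at all earlier queries. It keeps $f$ unless the next query, or the output, equals the minimizer $c$ of $f$.

In that case, it chooses a smooth, compactly supported function $\chi$ that equals $1$ near $c$ and $0$ near the earlier queries. For small $\eta>0$, it replaces $f$ by
$$
\tilde f(x)=f(x)+\chi(x)\bigl(\eta(x-c)+\eta'\bigr),\qquad\eta':=-\min_x\{f(x)+\eta(x-c)\}>0.
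$$
As $\eta\to0$, we have $\eta'\to0$, and the minimizer $c'$ of $f(x)+\eta(x-c)$ tends to $c$. For small $\eta$, therefore, $1<\tilde f''<L$, and $c'$ is a stationary point of $\tilde f$ with value zero. So $\tilde f\in\mathcal G$.

All earlier answers remain valid, and $\tilde f(c)=\eta'>0$. After any finite number of calls, the output thus has a positive value while $f_\star=0$. It is not an $\varepsilon$-solution for any $\varepsilon$. ∎
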